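\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of Identifiability for Bayesian Causal Discovery\\ of Extended Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor graphs describe a large causal system through a few latent factors. Gu, Song, Qian, Wang and Welch recently gave two guarantees for learning them from interventional data: the mode of an optimal variational posterior recovers the causal DAG up to interventional Markov equivalence and, under three structural conditions, it recovers the factor graph as well. However, their proofs rest on a cited score theorem with six cases and on a long analysis of three types of factors. We give short proofs of both guarantees that use neither. The score theorem follows from a single choice of separating set. The factor graph is recovered by showing that two equivalent candidates can disagree only on isolated edges. The same arguments give an explicit range for the KL weight, cover unknown intervention targets, and do not require the number of factors to be known.
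\end{abstract}

\noindent\textbf{Keywords:} causal discovery, identifiability, factor graph, Markov equivalence

\section{Introduction}
Perturbation experiments make it possible to ask which variables in a large system regulate which others. When many variables act together, as genes do in a pathway, it is natural to route their influence through a few latent factors. \citet{gu2026} built a variational Bayesian method, ABCDEFG, on such factor DAGs (f-DAGs). They support it with two results, each of which they call a main theorem. The first says that maximizing the evidence lower bound (ELBO) identifies the causal DAG up to interventional Markov equivalence. The second says that it also identifies the f-DAG, up to equivalence and a permutation of factors.

However, the route to these results is long. The first imports the score theorem of \citet{brouillard2020}, whose proof has six cases. The second sorts the factors into three types and matches each type between two graphs by a separate proposition, with nested cases and subcases.

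To shorten it, we study edges instead of factors. We show that an edge oriented differently by two equivalent candidates touches no other edge. Once these edges are turned around, the two DAGs coincide, and their factors can be read off as minimal parent sets. We also prove the score theorem directly. Beyond textbook facts, our only outside ingredient is the graphical criterion for interventional Markov equivalence, which serves to translate the conclusions.

\medskip\noindent\textbf{Contributions.} (1) We prove both theorems of \cite{gu2026} under their original assumptions (Theorems~\ref{thm:dag} and~\ref{thm:fdag}). (2) We prove the underlying score theorem by one argument for known and unknown targets. (3) We give a threshold for the KL weight that is fixed before optimizing; the threshold in \cite{gu2026} depends on the optimizer, which in turn depends on the weight. (4) We show that the only ambiguity left in the f-DAG is the direction of isolated chains $x\to f\to y$. Table~\ref{tab:proofs} compares the two proofs.

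\begin{table}[t]
\centering\small
\caption{The three parts of the existing proof and of the present one.}\label{tab:proofs}
\medskip
\begin{tabular}{lll}
\toprule
Part & \citet{gu2026} & This paper\\
\midrule
Score gap & cited from \cite{brouillard2020} (six cases) & one separating set\\
Posterior mode & perturbation of the optimizer & comparison with a point mass\\
Factor recovery & three factor types, with subcases & reversed edges are isolated\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Related Work.} \citet{verma1990} characterized Markov equivalence by skeletons and v-structures, and \citet{yang2018} extended the criterion to interventions. \citet{brouillard2020} proved that a penalized likelihood identifies the equivalence class, with known or unknown targets. Lemma~\ref{lem:score} is essentially their result, and we keep their decomposition of the score into a divergence and a penalty. Our proof adapts the classical argument that a faithful distribution has a unique sparsest Markov DAG up to equivalence; see \citet{raskutti2018} and, for interventions, \citet{squires2020}. Its limiting step is an elementary instance of the fact that total variation limits preserve conditional independence \cite{lauritzen2024}. Comparing a variational optimum with a fixed trial distribution is also standard \cite{alquier2016}.

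A second line of work concerns the factors. \citet{lopez2022} introduced f-DAGs and their half-square graphs. \citet{saulus2026} showed that when every factor has a unique parent and a unique child (``anchors''), the factors can be read from the minimal rows and columns of the adjacency matrix. The last paragraph of the proof of Lemma~\ref{lem:rigid} is their argument. It requires the DAG itself, and our work lies in getting there from an equivalence class. Proposition~\ref{prop:wide} is a direct form of the familiar fact that the ends of an undirected edge in an essential graph have the same parents \cite{meek1995,andersson1997}. We are not aware of an earlier statement of Proposition~\ref{prop:isolated}.

\section{Methods}
\subsection{Definitions}
Let $X=(X_v)_{v\in V}$ be a random vector observed in $K$ regimes, with densities $p^{(1)},\dots,p^{(K)}$. An \emph{intervention set} is a tuple $\calI=(I_1,\dots,I_K)$ of target sets $I_k\subseteq V$ with $I_1=\emptyset$. Let $G$ be a DAG on $V$ with parent sets $\pi_v$. The model $\calM_\calI(G)$ consists of the $K$-tuples of strictly positive densities whose $k$-th member is
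\[
\prod_{v\in V}\kappa_v^{(k)}(x_v\mid x_{\pi_v}),
\]
for conditional densities with $\kappa_v^{(k)}=\kappa_v^{(1)}$ whenever $v\notin I_k$. Two DAGs are \emph{$\calI$-Markov equivalent} if they have the same model.

The \emph{interventional DAG} $G^\calI$ is obtained from $G$ by adding source nodes $\Xi=\{\xi_1,\dots,\xi_K\}$ and the edges $\xi_k\to v$ for $v\in I_k$. A \emph{v-structure} is a path $u\to w\leftarrow v$ with $u$ and $v$ nonadjacent. For DAGs on the same vertices, $H\approx H'$ means that they have the same skeleton and the same v-structures. We write $|H|$ for the number of edges.

\begin{theorem}[\citet{yang2018}]\label{thm:yang}
Two DAGs $G_1$ and $G_2$ are $\calI$-Markov equivalent if and only if $G_1^\calI\approx G_2^\calI$.
\end{theorem}

We need only two immediate consequences of the definition of d-separation. If a set $C$ d-separates $u$ from $v$, then $u$ and $v$ are nonadjacent, and the middle vertex of any path $u-w-v$ is a collider exactly when $w\notin C$.

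\subsection{Factor Directed Acyclic Graphs (f-DAGs)}
\begin{definition}[\citet{lopez2022}]
An \emph{f-DAG} is a DAG $D$ whose vertices are divided into \emph{nodes} and \emph{factors}, with every edge joining a node and a factor. Its \emph{half-square} $D^2$ is the DAG on the nodes in which $u\to v$ exactly when $u\to f\to v$ in $D$ for some factor $f$.
\end{definition}

We say that a factor $g$ \emph{feeds} a factor $f$ if $g\to v\to f$ for some node $v$.

\begin{definition}[\citet{gu2026}]
An \emph{extended f-DAG} is an f-DAG with node set $V\cup\Xi$ in which every $\xi_k$ is a source and $\xi_1$ is isolated.
\end{definition}

Interventions thus act through factors, and the half-square of an extended f-DAG is an interventional DAG. An extended f-DAG is also itself the interventional DAG of a DAG on $V$ and the factors. By Theorem~\ref{thm:yang}, interventional Markov equivalence of f-DAGs is therefore the relation $\approx$ between their extensions, as in \cite{gu2026}.

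\subsection{Bayesian Causal Discovery of DAGs}
Let $G^*$ be the true DAG, let $\calI^*$ be the true intervention set, and put $H^*=(G^*)^{\calI^*}$. Fix a set $\calG$ of candidate interventional DAGs containing $H^*$, and a prior $\rho$ with $\rho(H^*)>0$. (The prior in \cite{gu2026} is supported on all DAGs.) Each candidate $H=G^\calI$ has a parametric family of densities $(p_\Phi^{(k)}(\cdot\mid H))_{k\le K}$ that factorize as in the definition of $\calM_\calI(G)$. For $\lambda,\beta>0$, the score of $H$ and the ELBO of a distribution $q$ on $\calG$ are
\begin{align*}
S(H)&=\sup_\Phi\sum_{k=1}^K\E_{p^{(k)}}\big[\log p^{(k)}_\Phi(X\mid H)\big]-\lambda|H|,\\
\calL(q)&=\E_q[S(H)]-\beta\,\KL(q\,\|\,\rho).
\end{align*}
When the targets are known, every candidate has the form $G^{\calI^*}$. Then $|H|-|G|$ is constant, and $\calL$ is the objective of \cite{gu2026} up to an additive constant. We make the four assumptions of \cite{brouillard2020,gu2026}.
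\begin{enumerate}
\item[A1.] \emph{Capacity.} For some $\Phi$, we have $p_\Phi^{(k)}(\cdot\mid H^*)=p^{(k)}$ for all $k$.
\item[A2.] \emph{Faithfulness.} Let $A,B,C\subseteq V$ be disjoint. If $X_A$ and $X_B$ are independent given $X_C$ under $p^{(1)}$, then $C$ d-separates $A$ from $B$ in $G^*$. If $p^{(k)}(x_A\mid x_C)=p^{(1)}(x_A\mid x_C)$, then $C$ d-separates $A$ from $\xi_k$ in $H^*$.
\item[A3.] \emph{Positivity.} All the densities $p_\Phi^{(k)}(\cdot\mid H)$ are strictly positive.
\item[A4.] \emph{Finite entropy.} Each $\E_{p^{(k)}}[\log p^{(k)}(X)]$ is finite.
\end{enumerate}
Identities between densities are understood almost everywhere.

\subsection{Identifiability}
We begin with the causal DAG. A \emph{mode} of a distribution is any point of largest mass.

\begin{theorem}[Identifiability of the DAG]\label{thm:dag}
Under A1--A4 there is $\lambda_0>0$ with the following property. Suppose that
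\[
0<\lambda\le\lambda_0\qquad\text{and}\qquad \beta\,|\calG|\log\frac1{\rho(H^*)}<\lambda,
\]
and let $q^*$ maximize $\calL$ over the distributions on $\calG$. Then every mode $\hat G^{\hat\calI}$ of $q^*$ has $\hat\calI=\calI^*$, and $\hat G$ is $\calI^*$-Markov equivalent to $G^*$.
\end{theorem}

The idea is that every wrong graph loses at least $\lambda$ in score, while putting all mass on the true graph costs only a multiple of $\beta$. We first establish the gap.

\begin{lemma}\label{lem:score}
Under A1--A4 there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$ and $H\in\calG$, the difference $S(H^*)-S(H)$ is nonnegative, and is at least $\lambda$ if $H\not\approx H^*$.
\end{lemma}

\begin{proof}
Put $d(H)=\inf_\Phi\sum_k\KL\big(p^{(k)}\,\|\,p_\Phi^{(k)}(\cdot\mid H)\big)\in[0,\infty]$. By A1 and A4,
\[
S(H^*)-S(H)=d(H)+\lambda(|H|-|H^*|).
\]
Since $\calG$ is finite, we can choose $\lambda_0>0$ with $(|H^*|+1)\lambda_0\le d(H)$ whenever $d(H)>0$. For those $H$ the difference is at least $\lambda$. It remains to show that $d(H)=0$ implies $|H|\ge|H^*|$, with equality only if $H\approx H^*$.

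Order the vertices of $H$ topologically, with $\Xi$ first. Let $v\in V$, let $\pi_v$ be the set of its parents in $H$ that lie in $V$, and let $u$ be an earlier vertex not adjacent to $v$ in $H$. The factorization of the model gives, for every $\Phi$,
\begin{align*}
p_\Phi^{(1)}(x_v\mid x_{\pi_v},x_u)&=p_\Phi^{(1)}(x_v\mid x_{\pi_v})&&\text{if }u\in V,\\
p_\Phi^{(k)}(x_v\mid x_{\pi_v})&=p_\Phi^{(1)}(x_v\mid x_{\pi_v})&&\text{if }u=\xi_k.
\end{align*}
As $d(H)=0$, Pinsker's inequality gives a sequence of parameters along which $p_\Phi^{(k)}\to p^{(k)}$ in $L^1$ for all $k$. All marginals then converge in $L^1$, and almost everywhere along a subsequence. Their limits are positive by A1 and A3, so the identities pass to the true densities. By A2,
\begin{equation}\label{eq:sep}
\pi_v\text{ d-separates $u$ from $v$ in the true graph}
\end{equation}
(in $G^*$ if $u\in V$, and in $H^*$ if $u\in\Xi$).

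Neither graph has an edge inside $\Xi$, so \eqref{eq:sep} shows that every pair nonadjacent in $H$ is nonadjacent in $H^*$. Hence $|H|\ge|H^*|$. If equality holds, the skeletons agree. Take a path $u-w-v$ with $u,v$ nonadjacent and $u$ earlier than $v$. If $v$ or $w$ lies in $\Xi$, both edges point out of $\Xi$ in both graphs. Otherwise \eqref{eq:sep} gives
\[
u\to w\leftarrow v\text{ in }H^*\iff w\notin\pi_v\iff u\to w\leftarrow v\text{ in }H,
\]
where the second equivalence holds because $u$ is earlier than $v$. Thus $H\approx H^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Let $\delta$ be the point mass at $H^*$, and let $q$ satisfy $\calL(q)\ge\calL(\delta)$. By Lemma~\ref{lem:score} and $\KL\ge0$,
\[
S(H^*)-\beta\log\frac1{\rho(H^*)}=\calL(\delta)\le\calL(q)\le S(H^*)-\lambda\,q\{H:H\not\approx H^*\},
\]
and so
\begin{equation}\label{eq:mass}
q\{H:H\not\approx H^*\}\le\frac\beta\lambda\log\frac1{\rho(H^*)}.
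\end{equation}
This applies to $q^*$. The right side is less than $1/|\calG|$, whereas a mode $\hat H$ has mass at least $1/|\calG|$. Hence $\hat H\approx H^*$. Equal skeletons give equal targets, and Theorem~\ref{thm:yang} completes the proof.
\end{proof}

Only $\calL(q^*)\ge\calL(\delta)$ was used, so the maximum may also be taken over any variational family containing $\delta$.

\medskip
We now turn to the factors, using the three conditions of \cite{gu2026}.

\begin{definition}[\citet{gu2026}]\label{def:adm}
For a factor $f$, let $P_f$ be the set of nodes whose only child is $f$, and let $C_f$ be the set of nodes whose only parent is $f$. These are the \emph{unique parents} and \emph{unique children} of $f$. We call $f$ \emph{wide} if $|P_f|\ge2$, and we call an f-DAG \emph{admissible} if:
\begin{enumerate}
\item[C1.] $P_f$ and $C_f$ are nonempty for every factor $f$;
\item[C2.] whenever one factor feeds another, at least one of the two is wide;
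\item[C3.] a factor with two or more parents is fed by at most one factor that has exactly one parent.
\end{enumerate}
\end{definition}

Two facts will be used throughout. In the half-square, the children of a node in $P_f$ are exactly the children of $f$, and the parents of a node in $C_f$ are exactly the parents of $f$.

\begin{lemma}\label{lem:rigid}
Let $D$ and $D'$ be admissible f-DAGs on the same nodes, with $D^2\approx(D')^2$. Then, up to renaming factors, $D'$ is obtained from $D$ by reversing some connected components of the form $x\to f\to y$.
\end{lemma}

For the proof, write $G=D^2$ and $G'=(D')^2$. Call an edge of their common skeleton \emph{reversed} if they orient it differently. An edge of a v-structure is never reversed. We need two propositions about reversed edges.

\begin{proposition}\label{prop:wide}
Let $g$ be a wide factor of $D$ or $D'$. If one end of a reversed edge is a child of $g$, so is the other. In particular, no edge from a parent of $g$ to a child of $g$ is reversed.
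\end{proposition}

\begin{proof}
Take distinct $r,s\in P_g$. They are nonadjacent, since an edge between them would make one of them a child of $g$. Let $x$ be a child of $g$ and let $x-y$ be reversed. The v-structure $r\to x\leftarrow s$ lies in both graphs, so $y\notin\{r,s\}$. In the graph with $y\to x$, the path $r\to x\leftarrow y$ is not a v-structure, so $r$ is adjacent to $y$. Likewise $s$ is adjacent to $y$. In the graph with $x\to y$, acyclicity now gives $r\to y\leftarrow s$. This v-structure lies in both graphs, so $y$ is a child of $g$.
\end{proof}

\begin{proposition}\label{prop:isolated}
Every reversed edge is a connected component of the skeleton.
\end{proposition}

\begin{proof}
Let $x\to f\to y$ in $D$ and $y\to f'\to x$ in $D'$. By Proposition~\ref{prop:wide}, neither $f$ nor $f'$ is wide. By C2, \emph{every factor that feeds or is fed by $f$ or $f'$ is wide}. Each step below, once proved, holds for every reversed edge, and also with $D$ and $D'$ exchanged.

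\smallskip\noindent\textbf{Step 1: $P_f=\{x\}$.}
Suppose $r\in P_f$ and $r\ne x$. The path $r\to y\leftarrow x$ in $G$ is not a v-structure, so $r$ and $x$ are adjacent. As $x$ is not a child of $f$, we have $x\to g\to r$ in $D$ for some $g$, which is wide because it feeds $f$. Now $r$ is a child of $g$ and $x$ is not. By Proposition~\ref{prop:wide}, $y$ is not a child of $g$ either, and hence neither $x\to r$ nor $r\to y$ is reversed. Thus $G'$ contains the cycle $x\to r\to y\to x$, a contradiction.

\smallskip\noindent\textbf{Step 2: $x$ is a source of $G$.}
Suppose $g\to x$ in $D$, and take $c\in C_f$. The wide factor $g$ has $x$ but not $c$ as a child, so $x\to c$ is not reversed. Hence $x\to h'\to c$ in $D'$ for some $h'$, which is wide because $f'$ feeds it. Take $r\in P_{h'}\setminus\{x\}$. By Proposition~\ref{prop:wide}, the edge $r\to c$ also lies in $G$, so $r$ is a parent of $f$. Since $r\notin P_f$, Step~1 shows that $r\to y$ is not reversed. Therefore $y$ is a child of $h'$, and $D'$ contains the cycle $y\to f'\to x\to h'\to y$, a contradiction.

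\smallskip\noindent\textbf{Step 3: $x$ is the only parent of $y$ in $G$, and hence the only parent of $f$.}
By Step~2, $y$ is a source of $G'$, so every edge of $G$ into $y$ is reversed. By Step~2 again, the parents of $y$ in $G$ are sources. Two of them would be nonadjacent and would form a v-structure with reversed edges.

\smallskip\noindent\textbf{Step 4: $y$ has no child in $G$.}
Suppose $y\to h$ in $D$. Then $h$ is wide; take $r\in P_h\setminus\{y\}$. By Proposition~\ref{prop:wide}, the edges from $y$ and $r$ to the children of $h$ also lie in $G'$. Since $y\in P_{f'}$, every child of $h$ is a child of $f'$. Moreover $r\to g'$ in $D'$ for some $g'$, and $g'\neq f'$ by Step~3. Take $e\in C_{g'}$. It is not a child of $f'$, so $e\ne x$ and $e$ is not a child of $h$. As $r\in P_h$, the edge $r\to e$ of $G'$ must be reversed, say $e\to g\to r$ in $D$. By Step~3, the only parent of $g$ is $e$ and the only parent of $f$ is $x$. These two distinct factors both feed $h$, contradicting C3.

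\smallskip
By Steps 3 and 4, the only neighbor of $y$ is $x$. By symmetry, the only neighbor of $x$ is $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $x\to y$ be a reversed edge of $G$. By Proposition~\ref{prop:isolated} and C1, a factor of $D$ adjacent to $x$ or $y$ has parent set $\{x\}$ and child set $\{y\}$, and there is only one such factor $f$. So $x\to f\to y$ is a component of $D$. Reversing all these components preserves C1 and makes $G=G'$.

It remains to see that, under C1, $G$ determines $D$ up to the names of its factors. The parent sets of distinct factors are incomparable, because each $P_f$ is nonempty. Each is the parent set of a node in $G$, because each $C_f$ is nonempty. Every parent set in $G$ is a union of them. Hence they are exactly the minimal nonempty parent sets of $G$. Finally, since $P_f\ne\emptyset$, the children of $f$ are exactly the common children in $G$ of the parents of $f$.
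\end{proof}

We can now identify the f-DAG. Let $\calD$ be a finite set of admissible extended f-DAGs with half-squares in $\calG$. For a distribution $q$ on $\calD$, let $\bar q$ be its image under $D\mapsto D^2$.

\begin{theorem}[Identifiability of the f-DAG]\label{thm:fdag}
Assume A1--A4, and let $D^*\in\calD$ satisfy $(D^*)^2=H^*$. With $\lambda_0$ as in Lemma~\ref{lem:score}, suppose that
\[
0<\lambda\le\lambda_0\qquad\text{and}\qquad\beta\,|\calD|\log\frac1{\rho(H^*)}<\lambda,
\]
and let $q^*$ maximize $\calL(\bar q)$ over the distributions $q$ on $\calD$. Then, up to renaming factors, every mode $\hat D$ of $q^*$ is obtained from $D^*$ by reversing some components $x\to f\to y$ with $x,y\in V$. In particular, $\hat D$ is $\calI^*$-Markov equivalent to $D^*$ up to a permutation of factors.
\end{theorem}

\begin{proof}
The point mass at $D^*$ has image $\delta$, so \eqref{eq:mass} applies to $\bar q^*$ and gives $q^*\{D:D^2\not\approx H^*\}<1/|\calD|$. Hence $\hat D^2\approx(D^*)^2$, and Lemma~\ref{lem:rigid} applies. A reversed component contains no $\xi_k$, since $\xi_k$ is a source in both f-DAGs. Reversing such components changes neither the skeleton nor the v-structures, so $\hat D\approx D^*$ after the renaming.
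\end{proof}

The theorem of \cite{gu2026} is the case in which $\calD$ consists of the admissible extended f-DAGs with $m$ given factors whose half-squares have targets $\calI^*$. The appendix of \cite{gu2026} imposes C1--C3 before the intervention nodes are added; Appendix~\ref{app:variant} covers that version.

\section{Examples}
Two small f-DAGs without interventions show how Lemma~\ref{lem:rigid} relates to earlier arguments. Neither is needed for the proofs.

\subsection{Colliders That Are Not V-Structures}
Consider the factors $\{r,s,a\}\to g\to\{x,y\}$ and $\{a,x\}\to f\to\{y,c\}$. This f-DAG is admissible, with $P_g=\{r,s\}$, $C_g=P_f=\{x\}$ and $C_f=\{c\}$. In its half-square, $a\to c\leftarrow x$ is not a v-structure, because $a\to x$. The case analysis in \cite{gu2026} treats such colliders as v-structures; our proof uses only pairs that are shown to be nonadjacent.

Moreover, reversing $x\to y$ gives an equivalent DAG, since $x$ and $y$ have the same other parents. So the equivalence class need not be a single graph even when every factor has two or more parents, contrary to a lemma stated in \cite{saulus2026}. The example also shows that Proposition~\ref{prop:isolated} needs both graphs to come from admissible f-DAGs.

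\subsection{The Converse Implication}
The lemma of \cite{gu2026} that Lemma~\ref{lem:rigid} replaces also asserts a converse: equivalent admissible f-DAGs have equivalent half-squares. Neither theorem uses this direction, and it fails. The f-DAGs $x\to f\to\{y,z\}$ and $y\to f\to\{x,z\}$ are admissible, share a skeleton and have no v-structures. Yet $x$ and $z$ are adjacent only in the first half-square. The description of $\hat D$ in Theorem~\ref{thm:fdag} is therefore strictly stronger than Markov equivalence to $D^*$.

\section{Conclusion}
Both guarantees for ABCDEFG follow from a score gap, a comparison with a point mass, and the isolation of reversed edges. The results keep the limitations of the original ones. They concern population scores and exact optimization, and $\lambda_0$ depends on the unknown distribution. Lemma~\ref{lem:rigid}, however, is purely graphical. It turns any method that recovers the equivalence class while searching over admissible f-DAGs into one that recovers the factors.

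\appendix
\section{Identifiability with Conditions on the Unextended f-DAG}\label{app:variant}
Let $\calD$ now be a finite set of admissible f-DAGs with node set $V$, and score $D$ through $(D^2)^{\calI^*}$. Suppose that $D^*\in\calD$ has an extension with half-square $H^*$, and take $\lambda$ and $\beta$ as in Theorem~\ref{thm:fdag}. As before, \eqref{eq:mass} gives $(\hat D^2)^{\calI^*}\approx H^*$ for every mode $\hat D$. Deleting $\Xi$ gives $\hat D^2\approx(D^*)^2$. By Lemma~\ref{lem:rigid}, after renaming factors, $\hat D$ arises by reversing some components $x\to f\to y$ of $D^*$.

No intervention acts on such an $f$. Indeed, $x$ has no parent factor, so an edge $\xi_k\to f$ would put the reversed edge in the v-structure $\xi_k\to y\leftarrow x$ of $H^*$. Attaching the interventions to the same factors in $\hat D$ as in $D^*$ therefore gives an extension with targets $\calI^*$. The two extensions still differ only by reversed components $x\to f\to y$, so $\hat D$ and $D^*$ are $\calI^*$-Markov equivalent.

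\end{document}
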